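# Computing Greatest Partially Isomorphic Generalizations in Linear Time and on Compressed Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially isomorphic generalizations (PIGs) support reasoning by analogy without a search for the analogy. Hirowatari and Arikawa computed the greatest PIG of an atom of length $n$ in time $O(n^2)$. This paper characterizes PIGs declaratively and determines for which ground atoms the greatest PIG captures all analogous atoms. We then give deterministic word-RAM algorithms for atoms whose symbols are coded by small integers. The greatest PIG is computed in time $O(n)$, and in optimal time $O(n/\log_\sigma n)$ when the atom uses $\sigma$ symbols and is packed into machine words. When its prefix notation is given by a straight-line program of size $m$, a straight-line program for the greatest PIG is computed in time $O(m\log n)$.

## 1 Introduction

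Analogical reasoning transfers knowledge from one domain to another along a correspondence between their terms [8], and finding that correspondence can be expensive. Hirowatari and Arikawa [9] proposed to generalize the knowledge instead. They introduced partially isomorphic generalizations (PIGs) and showed that a ground atom is analogous to every ground instance of its greatest PIG. Their main algorithmic result [9, Theorem 3] computes the greatest PIG of an atom of length $n$ in time $O(n^2)$. They left open a declarative definition of PIGs and the question of completeness.

In this paper, we answer both questions and improve the time bound as follows. All our algorithms are deterministic and run on a word RAM, with symbols coded by small integers. Arities are unrestricted.

| Representation of the atom | Time | Result |
|---|---|---|
| tree, or dag of size $m$ | $O(n)$, or $O(m)$ | Theorem 3 |
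| straight-line program of size $m$ | $O(m\log n)$ | Theorem 4 |
| packed word over $\sigma$ symbols | $O(n/\log_\sigma n)$ | Theorem 5 |

The last bound is proportional to the time needed to read the input, and it is optimal. In the second case, $n$ may be exponential in $m$.

Generalization has been studied extensively since Plotkin [14] (see the survey [2]), but we know of no improvement on the quadratic bound for PIGs. Our isolated terms correspond to the modules of a fault tree, which Dutuit and Rauzy [4] find in linear time, although isolation alone does not characterize PIGs. Gascón, Godoy and Schmidt-Schauß [7] unify terms compressed by tree grammars in polynomial time. We use the representation of Ganardi, Hucke, Lohrey and Noeth [5], which can be exponentially more succinct than tree grammars. They showed that it permits fast navigation, but that searching it for a fixed pattern $f(X,a)$ is already NP-complete.

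The linear bound follows readily from our characterization and the common subexpression algorithm of [3]. The other two bounds need a different method, since they leave no time to list the distinct subterms. We cut the atom into $z$ phrases, each a single symbol or a copy of earlier text, and show that $O(z)$ simple queries determine the greatest PIG. The idea of working only near phrase boundaries comes from compressed string matching [11].

The paper is arranged as follows. Section 2 recalls analogies, and Section 3 fixes the representations of atoms and the results we cite. Section 4 treats the characterization, completeness and the linear algorithm. Section 5 presents the algorithm based on phrases, and Section 6 implements it on compressed and packed atoms.

## 2 Analogical Reasoning

We fix a signature with at least one constant. A *function symbol* always has positive arity. We use the following notions from [8, 9].

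**Definition 1** *A pairing is a finite set $\varphi$ of pairs of ground terms. Let $\varphi^+$ be the least superset of $\varphi$ that contains $\langle f(s_1,\dots,s_r),f(t_1,\dots,t_r)\rangle$ whenever $f$ is a function symbol and it contains all $\langle s_i,t_i\rangle$. If $\varphi^+$ is a partial function, then $\varphi$ is an analogy.*

**Definition 2** *A ground atom $p(s_1,\dots,s_r)$ is analogous to $p(t_1,\dots,t_r)$ under an analogy $\varphi$ if $\varphi^+(s_i)=t_i$ for all $i$.*

As in Theorem 2 of [9], only this syntactic relation concerns us. We do not require the atoms to hold in particular programs.

## 3 Generalization and representation of atoms

An atom $\alpha$ is an *instance* of $\beta$ if $\alpha=\beta\theta$ for a substitution $\theta$. We identify atoms that differ by a renaming of variables, and we ignore atoms without arguments.

Constants and variables are called *leaves*. The set of leaves of a term or atom $u$ is $L(u)$. Two terms are *separate* if they have no common leaf. For a constant $c$, we have $c\theta=c$.

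**Lemma 1** *Let $L$ be a set of leaves such that the terms $x\theta$ $(x\in L)$ are pairwise separate. Let $u,v$ be terms with leaves in $L$. Then $u\theta$ and $v\theta$ are separate if and only if $u$ and $v$ are, and $u\theta=v\theta$ if and only if $u=v$.*

*Proof.* The first assertion follows from $L(u\theta)=\bigcup_{x\in L(u)}L(x\theta)$. Suppose $u\theta=v\theta$. If $u$ is a leaf, the same formula gives $L(v)=\{u\}$, and comparing lengths gives $v=u$. The case where $v$ is a leaf is symmetric. Otherwise the outermost symbols agree, and we apply induction to the arguments. □

We write an atom $\alpha$ in prefix notation, without parentheses, as a word $w[1..n]$. Thus $n$ counts the predicate symbol and exceeds the length in [9] by one.

A *node* is either the *root* $[1,n]$ or the interval occupied by an occurrence of a subterm. Children and parents are those of the syntax tree. Every interval that spells a term is a node. Two nodes are nested or disjoint, so distinct occurrences of the same term are disjoint.

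We use a RAM with words of $\Theta(\log n)$ bits and three representations of $\alpha$.

- A *dag* is the syntax tree with some equal subterms shared. Its size $m$ counts vertices and edges.
- A *straight-line program* (SLP) is an acyclic grammar that generates $w$ and has one rule $A\to a$ or $A\to BC$ for each nonterminal. Its size $m$ is the number of rules, all of which are used.
- A *packed word* stores $w$ with $\lceil\log_2\sigma\rceil$ bits per symbol, where $2\le\sigma\le n$.

Symbols are integers of magnitude $O(m)$ in the first two cases, and lie in $[0,\sigma)$ in the third. A table gives their kinds and arities.

A *longest common extension* (LCE) query asks for the length of the longest common prefix of two suffixes of $w$. A *backward* LCE query is the same query on the reversed word. We use four known results, all deterministic.

**(F1)** The vertices of a dag that represent equal terms can be merged in linear time [3].

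**(F2)** An SLP of size $m$ can be transformed in time $O(m)$ into an equivalent one of size $O(m)$ and depth $O(\log n)$ [6, Theorem 1.2].

**(F3)** After $O(m\log n)$ preprocessing of an SLP, LCE queries take time $O(\log n)$ [10, Theorem 2].

**(F4)** After $O(n/\log_\sigma n)$ preprocessing of a packed word, LCE queries take constant time [12]. So do queries for all occurrences of a factor $u$ within a factor of length less than $2|u|$, reported as an arithmetic progression [13]. The latter preprocessing bound is from the journal version of [13].

## 4 Partially Isomorphic Generalization

Let $\alpha[t]$ result from $\alpha$ by replacing all occurrences of a term $t$ by one new variable. The next definition is from [9].

**Definition 3** *A subterm $t$ of $\alpha$ is replaceable if it is a constant, or if $t=f(X_1,\dots,X_r)$ for variables $X_i$, not necessarily distinct, that do not occur in $\alpha[t]$. We then write $\alpha\to\alpha[t]$. An atom $\beta$ is a PIG of $\alpha$ if $\alpha\to^*\beta$. A PIG $\gamma$ is greatest if $\beta\to^*\gamma$ for every PIG $\beta$ of $\alpha$.*

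We first describe the terms that this process can turn into variables.

**Definition 4** *A term is laminar if, in each of its subterms $f(u_1,\dots,u_r)$, any two arguments are equal or separate. A subterm $t$ of $\alpha$ is isolated if every occurrence in $\alpha$ of a leaf of $t$ lies in an occurrence of $t$. It is removable if it is laminar and isolated. By $M(\alpha)$ we denote the set of removable terms that are maximal in the subterm order.*

**Lemma 2** *Subterms of removable terms are removable. If two removable terms share a leaf, one is a subterm of the other. The members of $M(\alpha)$ are pairwise separate, and every leaf occurrence in $\alpha$ lies in an occurrence of a member.*

*Proof.* Let $u$ be a subterm of a laminar term $t$. We claim that every occurrence in $t$ of a leaf of $u$ lies in an occurrence of $u$. If $u\ne t$, then $u$ is a subterm of an argument $t_i$, and its leaves occur only in arguments equal to $t_i$. The claim follows by induction, and it gives the first assertion.

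An occurrence of a common leaf of two removable terms lies in occurrences of both, and these are nested. This gives the second assertion. The third follows because every leaf is removable. □

Call $\theta$ *laminar on* $\beta$ if the terms $x\theta$ $(x\in L(\beta))$ are laminar and pairwise separate. The following theorem is a declarative definition of PIGs.

**Theorem 1** *An atom $\beta$ is a PIG of $\alpha$ if and only if $\alpha=\beta\theta$ for some $\theta$ laminar on $\beta$. The greatest PIG of $\alpha$ is obtained by replacing the members of $M(\alpha)$ by distinct new variables.*

*Proof.* The identity is laminar on $\alpha$. Suppose that $\alpha=\beta\theta$ with $\theta$ laminar on $\beta$, and that a replaceable term $t$ of $\beta$ is replaced by $Z$. Extend $\theta$ by $Z:=t\theta$. The term $t\theta$ is a constant, or its arguments are laminar and pairwise equal or separate. Hence it is laminar. Since no leaf of $t$ occurs in $\beta[t]$, the extended substitution is laminar on $\beta[t]$. This proves necessity.

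For sufficiency, we use induction on the total number of occurrences of non-variable symbols in the terms $Z\theta$, where $Z$ ranges over the variables of $\beta$. If this number is zero, then $\theta$ is a renaming. Otherwise choose $Z$ such that $Z\theta$ is not a variable.

- If $Z\theta$ is a constant, let $t=Z\theta$. This constant does not occur in $\beta$.
- If $Z\theta=f(u_1,\dots,u_r)$, let $t=f(Y_1,\dots,Y_r)$ with new variables, where $Y_i=Y_j$ exactly when $u_i=u_j$. Extend $\theta$ by $Y_i:=u_i$.

Put $\beta'=\beta\{Z:=t\}$. Then $\beta'\to\beta$, $\alpha=\beta'\theta$, and $\theta$ is laminar on $\beta'$. The induction parameter has decreased, so $\alpha\to^*\beta'\to\beta$.

Let $\gamma$ be the atom described in the second assertion. It is a PIG by Lemma 2 and the first assertion. Let $\beta$ be any PIG, with $\alpha=\beta\theta$ as above. Each $x\theta$ is removable, so no member of $M(\alpha)$ occurs strictly inside it. Hence every occurrence of $t\in M(\alpha)$ is the image of a subterm $t'$ of $\beta$, and these subterms cover all leaf occurrences of $\beta$.

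By Lemma 1, $t'$ depends only on $t$, and the terms $t'$ are laminar and pairwise separate. Thus $\beta$ is an instance of $\gamma$ by a substitution laminar on $\gamma$, and $\beta\to^*\gamma$. □

**Example 1** *For $\alpha=p(f(g(a),a),f(g(b),g(b)))$, we have $M(\alpha)=\{a,f(g(b),g(b))\}$. The first argument is isolated but not laminar. The greatest PIG is $p(f(g(X),X),Y)$.*

Call a pairing *laminar* if the left components of its pairs are laminar, and those of distinct pairs are separate. The next theorem strengthens Theorem 2 of [9] to an equivalence, and tells when the restriction on analogies can be dropped.

**Theorem 2** *Let $\gamma$ be the greatest PIG of a ground atom $\alpha$.*

*(a) The ground instances of $\gamma$ are exactly the atoms to which $\alpha$ is analogous under a laminar analogy.*

*(b) They are all the atoms to which $\alpha$ is analogous if and only if every member of $M(\alpha)$ is an argument of $\alpha$.*

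*Proof.* (a) For a laminar pairing $\varphi=\{\langle s_i,t_i\rangle\}_i$, put $X_i\theta=s_i$ and $X_i\delta=t_i$. Then $\varphi^+$ consists of the pairs $\langle u\theta,u\delta\rangle$, where the leaves of $u$ are among the $X_i$. By Lemma 1, $\varphi$ is an analogy.

If $\alpha$ is analogous to $\beta$ under $\varphi$, then $\alpha=\gamma'\theta$ and $\beta=\gamma'\delta$ for an atom $\gamma'$ without constants. By Theorem 1, $\gamma'$ is a PIG, so $\beta$ is an instance of $\gamma$. Conversely, write $\alpha=\gamma\eta$. Since $\gamma$ has no constants, $\alpha$ is analogous to any ground instance $\gamma\delta$ under the laminar pairing $\{\langle X\eta,X\delta\rangle : X\in L(\gamma)\}$.

(b) Suppose that every $X\eta$ is an argument of $\alpha$, and that $\alpha$ is analogous to $\beta$ under $\varphi$. Then $X\delta:=\varphi^+(X\eta)$ is defined. The closure rule and the fact that $\varphi^+$ is a function give $\beta=\gamma\delta$.

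Now suppose that $t\in M(\alpha)$ is not an argument. Let $S$ be the closure of the arguments of $\alpha$ under function symbols. Let $B$ consist of the members of $S$ that are not of the form $f(s_1,\dots,s_r)$ with all $s_i\in S$. They are all arguments, so $B$ is finite. Fix a constant $c$ and put $\varphi=B\times\{c\}$.

The domain of $\varphi^+$ lies in $S$. Members of $B$ receive a partner only from $\varphi$, and the other members of $S$ only from the closure rule. By induction on length, $\varphi^+$ is a function with domain $S$.

Let $s$ be a shortest argument containing $t$. If $s\notin B$, then $s$ is built from shorter arguments. One of them contains a leaf of $t$, and hence contains $t$ by isolation, a contradiction. Thus $\varphi^+(s)=c$. But the corresponding argument of $\gamma$ begins with a function symbol, so the atom analogous to $\alpha$ under $\varphi$ is not an instance of $\gamma$. □

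For example, $p(f(a),g(a))$ is analogous to $p(a,a)$, while its greatest PIG is $p(f(X),g(X))$.

Removability can be tested locally.

**Proposition 1** *A subterm $t=f(u_1,\dots,u_r)$ is removable if and only if each $u_i$ is removable and occurs in $\alpha$ only as an argument of $t$.*

*Proof.* Let $t$ be removable. Then so is $u_i$. A leaf occurrence inside an occurrence of $u_i$ lies in an argument of an occurrence of $t$. By laminarity this argument equals $u_i$, so it is the given occurrence.

Conversely, the condition implies that $t$ is isolated. If distinct arguments shared a leaf, one would occur strictly inside the other by Lemma 2, contrary to the condition. Thus $t$ is laminar. □

**Theorem 3** *From a dag of size $m$ for $\alpha$, a dag for its greatest PIG can be computed in time $O(m)$. In particular, the greatest PIG of an explicitly given atom can be computed in time $O(n)$.*

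*Proof.* Merge equal subterms by (F1), and record for each vertex whether all its incoming edges come from one vertex. By Proposition 1, one bottom-up pass finds the removable vertices. Turn each into a new variable and discard the unreachable vertices. Theorem 1 shows that the result is correct. It unfolds to an atom of length at most $n$. □

## 5 Generalization from a parsing

**Definition 5** *A parsing of $w$ is a partition of $[1,n]$ into intervals, called phrases, such that every phrase of length greater than one has a source. A source is an interval that spells the same word and ends before the phrase starts.*

Fix a parsing with $z$ phrases. For a leaf $c$, let $\mathrm{first}(c)$ be its leftmost position, called a *first position*. Each first position is a phrase by itself. Hence $k=|L(\alpha)|\le z$, and we find the first positions by reading the phrases of length one.

A node is given by its endpoints, and we apply words such as "laminar" and "occurrence" to a node through the term it spells. The algorithm uses the following *queries*.

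- **(Q1)** Read $w[x]$. Find the nearest leaf position on either side of $x$, the next phrase start, or the nearest position to the left that does not hold a unary function symbol.
- **(Q2)** Find the start of the child of a node that contains a given position.
- **(Q3)** Compute a forward or backward LCE.
- **(Q4)** Find the occurrence of a given non-root node that contains a given position, if there is one.
- **(Q5)** In a stored set of disjoint nodes, find the member containing $\mathrm{first}(c)$, if there is one.

It also uses *structural operations*. These find the parent of a node, count the first positions in a node, or insert, delete or retrieve a node in a stored set.

We first construct a forest that contains the first occurrences of all removable terms, and then cut it down to $M(\alpha)$.

**Definition 6** *A node is fresh if it contains $\mathrm{first}(c)$ for each of its leaves $c$. A candidate is a fresh laminar node other than the root. A child of a node is primary if it contains a first position. It is matched if it spells the same term as a primary child of that node.*

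Disjoint fresh nodes are separate. The first occurrence of an isolated term is fresh, so the first occurrence of a removable term is a candidate. The candidates of length one are the first positions.

**Lemma 3** *A node $v$ that begins with a function symbol is a candidate if and only if its primary children are candidates and all its children are matched.*

*Proof.* Let $v$ be a candidate. A primary child equals no earlier child, so it is separate from all earlier children. Since $v$ is fresh, that child is fresh, and it is also laminar. Any child contains some leaf $c$, and therefore equals the child containing $\mathrm{first}(c)$.

Conversely, the conditions imply that $v$ is fresh. Its primary children are pairwise separate, so it is laminar. □

Thus the candidates form a forest with $k$ leaves, whose edges lead to primary children. A candidate that does not begin with a unary function symbol is a *base*. Its *stem* consists of the base and all nodes obtained by extending it to the left over unary function symbols. By Lemma 3, the stems partition the candidates. A stem may be very long, but it is described by its base and its largest member, its *top*.

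Call a node *secondary* if it contains no first position but its parent does. Secondary nodes are pairwise disjoint, so at most $z$ of them contain a phrase start.

**Lemma 4** *The number $\nu$ of stems satisfies $\nu\le 3z$ and $\nu\le k(2+\log_2 n)$.*

*Proof.* There are $k$ bases of length one, and fewer than $k$ bases with two or more primary children. Every other base $v$ spells $f(u,\dots,u)$ with at least two arguments. It is more than twice as long as its children, so at most $\log_2 n$ such bases contain any one first position. This gives the second bound.

The first child of such a base $v$ is fresh, and the others are secondary. Let the first child have $\ell$ leaf positions and end at $y$. Exactly $\ell-1$ positions before $y$ hold leaves of $u$, whereas more than $\ell$ positions from $y$ to the end of $v$ do. The latter interval therefore has no copy before $y$, and cannot lie in one phrase.

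Hence a secondary child of $v$ contains a phrase start. There are at most $z$ such bases, and $\nu\le 2k+z\le 3z$. □

A node may have far more than $z$ children. The next lemma allows us to skip most of them.

**Lemma 5** *Suppose that the primary children of $v$ are candidates. Mark the first child, each child containing a phrase start, and the right neighbour of each child containing a phrase start. If all marked children are matched, then all children are matched.*

*Proof.* Let $J$ be the leftmost unmatched child. It has a left neighbour $J_0$, and neither contains a phrase start. Thus both lie in one phrase, whose source lies $d>0$ positions to the left.

Let $J_0$ match the primary child $u$. The shifted interval $J_0-d$ is an occurrence of $u$, and its last position $y$ holds a leaf $c$ of $u$. Since $\mathrm{first}(c)\in u$ and $\mathrm{first}(c)\le y$, the position $y$ lies in a child $J'$ of $v$ to the left of $J$.

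This child is matched, and $u$ is the only primary child containing $c$. Hence $J'$ is also an occurrence of $u$. As it meets $J_0-d$, we have $J'=J_0-d$. The node $J-d$ is then the right neighbour of $J'$. It precedes $J$, so it is matched. Therefore $J$ is matched, a contradiction. □

**Proposition 2** *The forest of stems can be constructed with $O(z)$ queries, $O(\nu)$ structural operations and $O(z)$ further steps.*

*Proof.* Start with the first positions as bases. For each new base, find the top of its stem by (Q1), and then the parent $v$ of that top. Unless $v$ is the root, register the top as a primary child of $v$. When the registered children together contain as many first positions as $v$ does, all primary children of $v$ are candidates. We then store them for (Q5) and test whether all children of $v$ are matched. By Lemma 3, $v$ is a new base exactly when the test succeeds.

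To test a child with a known start, read its first leaf $c$. The only primary child it can match is the one containing $\mathrm{first}(c)$. Queries (Q5) and (Q3) decide whether it does, and in that case we also know where it ends.

Begin with the first child $J$. Test $J$ and its right neighbour, if any. Then replace $J$ by the child containing the first phrase start after $J$, and repeat. Stop when a test fails or no such child exists. By Lemma 5, these tests suffice.

At most $\nu$ nodes $v$ are tested. Together they have at most $\nu$ primary children, and at most $z$ secondary children that contain a phrase start. Thus there are $O(\nu+z)=O(z)$ queries. Each stem causes $O(1)$ structural operations. □

In the second stage, we maintain a set $T$ of pairwise disjoint candidates with the following invariant:

**(I)** The first occurrence of every removable term lies in a member of $T$.

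Initially $T$ consists of the maximal candidates. For a leaf position $x$, let $T(x)$ be the member containing $\mathrm{first}(w[x])$. It exists by (I), and it is the only member in which $w[x]$ occurs. We say that $x$ is *covered* if it lies in an occurrence of $T(x)$. This occurrence is the *block* of $x$.

To *split* a member of length greater than one is to replace it by its primary children.

**Lemma 6** *Splitting a member that is not isolated preserves (I). After any split, a covered position remains covered, and its new block is contained in its old block.*

*Proof.* If the first occurrence of a removable term lies in a non-isolated member, it lies in one of its children. That child contains a first position, so it is primary.

If $x$ lies in an occurrence of the member being split, it lies in a child of that occurrence. By Lemma 3, this child spells the same term as a primary child of the member. That primary child contains the symbol $w[x]$, so it is the new $T(x)$. □

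The algorithm in Figure 1 covers at most four positions for each phrase.

```
procedure Cover(x)
begin
  t := T(x);  b := the base of the stem of t;
  while no occurrence of b contains x do begin
    replace t in T by the primary children of b;
    t := T(x);  b := the base of the stem of t
  end;
  replace t in T by the largest node t' with b ⊆ t' ⊆ t
      that has an occurrence containing x;
  return that occurrence
end;

Algorithm: P_PIG
  input: the word w of an atom α and a parsing of w
  output: the first occurrences of the members of M(α)
begin
  construct the stems;  T := the set of maximal candidates;
  for each phrase that contains a leaf position do begin
    J := Cover(the first leaf position of the phrase);
    Cover(the first leaf position after J), if it exists;
    J := Cover(the last leaf position of the phrase);
    Cover(the last leaf position before J), if it exists
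  end;
  output T
end.
```

Figure 1: Computing the maximal removable terms from a parsing.

**Example 2** *Let $\alpha=p(g(f(a,a)),f(a,a))$, so that $w=pgfaafaa$. The stems are $\{[4,4]\}$ and $\{[3,5],[2,5]\}$. If the last phrase is $[6,8]$, then $\mathrm{Cover}(7)$ replaces $[2,5]$ by $[3,5]$. The greatest PIG is $p(g(X),X)$.*

**Proposition 3** *The algorithm in Figure 1 finds $M(\alpha)$ with $O(z)$ queries, $O(\nu)$ structural operations and $O(z)$ further steps.*

*Proof.* Consider a call of Cover. The members of a stem differ from its base $b$ only by initial unary symbols. Hence, if an occurrence of a member contains the leaf position $x$, so does the occurrence of $b$ inside it. Every change to $T$ is therefore a sequence of splits of nodes that contain the symbol $w[x]$ but have no occurrence containing $x$. Such nodes are not isolated, so Lemma 6 applies. The loop stops at the latest when $b$ has length one, and afterwards $x$ is covered.

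Each test of the loop condition uses (Q4). Each execution of the loop body discards a stem permanently, and each stem enters $T$ at most once. The node $t'$ is found by one backward LCE query, applied to $b$ and its occurrence containing $x$. We store each member of $T$ under its base, so replacing $t$ by $t'$ changes only one integer. There are at most $4z$ calls. The operation bounds now follow from Lemma 4 and Proposition 2.

It remains to prove correctness. From now on, blocks refer to the final $T$. Let $x$ and $y$ be the first and last leaf positions of a phrase. Both are covered. Moreover:

$(*)$ The first leaf position after the block of $x$ and the last leaf position before the block of $y$ are covered, if they exist.

Indeed, the block of $x$ lies in the interval $J$ returned by $\mathrm{Cover}(x)$. The next leaf position either lies in $J$, and was then covered already, or is the argument of the following call. It remains covered by Lemma 6. The argument for $y$ is symmetric.

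Suppose that some leaf position is not covered, and let $q$ be the leftmost one. Let $x$ and $y$ be the first and last leaf positions of its phrase. Then $x<q<y$, so the phrase has a source, $d>0$ positions to the left. The position $q-d$ has a block $K$, which is an occurrence of $t=T(q)$. Let $\ell$ be its length. There are three cases.

1. *$K$ lies in the source.* Then $K+d$ is an occurrence of $t$ containing $q$.

2. *$K$ starts before the source.* Then $K$ contains $[x-d,q-d]$. Hence $q-x<\ell$, and all leaves in $[x,q]$ belong to $t$. The block of $x$ is an occurrence of $t$, and it ends before $q$ because $q$ is not covered. The next leaf position $x'$ satisfies $x'\le q$. By $(*)$, it lies in another occurrence of $t$. That occurrence starts after $x$ and no later than $q$, so it contains $q$.

3. *$K$ ends after the source.* Then $y-q<\ell$, and all leaves in $[q,y]$ belong to $t$. The block of $y$ starts after $q$. By $(*)$, the preceding leaf position lies in another occurrence of $t$. That occurrence ends before $y$ and no earlier than $q$, so it contains $q$.

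Each case contradicts the choice of $q$. Thus all leaf positions are covered, and every member of $T$ is isolated and hence removable. By (I), every removable term is a subterm of a member. Since the members are pairwise separate, they spell exactly the terms of $M(\alpha)$. □

## 6 Implementation on compressed and packed atoms

Give leaves arity zero, and put

$$H(i)=\sum_{y<i}\bigl(\mathrm{arity}(w[y])-1\bigr)\qquad(1\le i\le n+1).$$

The corresponding sum is $-1$ over a term and nonnegative over its proper prefixes. This gives the following standard rules.

- The node starting at $i$ contains $x\ge i$ exactly when $H\ge H(i)$ throughout $[i,x]$.
- Its parent starts at the last $y<i$ with $H(y)\le H(i)$.
- Its child containing $x$ starts at the leftmost minimum of $H$ on $[i+1,x]$.

For SLPs, navigation in logarithmic time is known from [5, Theorem 10]. We need (Q4) in addition, and obtain it by a paired search like the familiar one for selection in two sorted arrays.

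**Proposition 4** *From an SLP of size $m$, we can construct in time $O(m\log n)$ a parsing with $O(m)$ phrases and a data structure that performs each query and structural operation in time $O(\log n)$.*

*Proof.* Balance the SLP by (F2). Following Rytter [15], traverse its derivation tree from left to right without descending below a nonterminal met before. Each rule is expanded once, so the leaves of the pruned tree form a parsing with $O(m)$ phrases.

For each nonterminal, store its length, the change of $H$ across it, and the minimum of $H$ on it relative to its start. Also store whether it contains a leaf, and whether it contains a symbol other than a unary function symbol. Any interval is the union of $O(\log n)$ consecutive vertices of the derivation tree, which we call *pieces*. We find them, with the value of $H$ at their starts, in time $O(\log n)$.

Scanning the pieces and descending into one of them gives the symbol searches in (Q1), the query (Q2), and both endpoints of a parent. Balanced search trees handle phrase starts, first positions and stored sets. For (Q3), apply (F3) to $w$ and its reverse.

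For (Q4), let the given term have length $\ell$, and suppose that its occurrence $u=[i,j]$ contains $x$. For $a\le x\le b$, put

$$\lambda=\min_{a\le y\le x}H(y),\qquad \rho=\min_{x\le y\le b}H(y).$$

We have $b\in u$ if and only if $H(i)\le\rho$. Also, $a\in u$ implies $H(i)\le\lambda$, and $a\notin u$ implies $\lambda\le H(i)$. Hence $a\in u$ implies $b\in u$ when $\lambda\le\rho$, and $b\in u$ implies $a\in u$ when $\lambda>\rho$.

If $b-a\ge\ell$, at most one of $a,b$ lies in $u$. If $b-a<\ell$, at least one does. Thus we always learn one of the two memberships:

| | $b-a\ge\ell$ | $b-a<\ell$ |
|---|---|---|
| $\lambda\le\rho$ | $a\notin u$ | $b\in u$ |
| $\lambda>\rho$ | $b\notin u$ | $a\in u$ |

The endpoint $i$ can be found by $O(\log n)$ questions of the form "$a\in u$?". Scan the pieces of $[1,x]$ from right to left, asking about the first position of each. At the first negative answer, descend into that piece, asking each time about the first position of the right child. The value $\lambda$ for each question is maintained in constant time. A symmetric search on $[x,n]$ finds $j$ and maintains $\rho$. A search that exhausts its pieces returns the corresponding end of the word.

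Run the two searches together. At every step the table answers the pending question of one of them, so one finishes after $O(\log n)$ steps. Its result and $\ell$ determine an interval. We check that this interval lies in $[1,n]$, contains $x$ and, by (Q3), spells the given term. If the occurrence does not exist, the procedure takes the same time and this check fails. □

**Theorem 4** *Let an atom of length $n$ be given by an SLP of size $m$ for its prefix notation. An SLP of size $O(m\log n)$ for its greatest PIG can be computed in time $O(m\log n)$.*

*Proof.* Propositions 3 and 4 give $M(\alpha)$ within this time. The blocks are now exactly the occurrences of members of $M(\alpha)$, and they are pairwise disjoint. By Theorem 1, it remains to replace them by variables.

Fix an occurrence of each nonterminal $A$ of the balanced SLP. Its *core* extends from the start of the first block wholly inside it to the end of the last such block, and is empty if there is none. The position of the core within $A$ does not depend on the chosen occurrence. We compute the cores bottom-up. For each nonempty core, we create a nonterminal $A'$ that generates it with its blocks replaced. A rule $A\to a$ is handled directly.

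For a rule $A\to BC$, at most one block meets both parts. It ends with a leaf, so it contains the first leaf position of the part $C$. We find it by (Q1), (Q5) and (Q4), and keep it if it lies inside $A$.

The core of $A$ consists of the core of $B$, this block and the core of $C$, each possibly absent, with at most two gaps between them. The gaps meet no block, and each is a concatenation of $O(\log n)$ old nonterminals. Hence $A'$ needs $O(\log n)$ new rules and time $O(\log n)$.

Finally, $w$ ends with a block. We prepend the part of $w$ before its first block to the word generated for the core of the start symbol. □

This problem includes equality testing for SLPs. If the letters of words $u,v$ are read as unary function symbols, the greatest PIG of $p(u(a),v(a))$ is $p(X,X)$ exactly when $u=v$. For $m\le n^{1-\varepsilon}$ with fixed $\varepsilon>0$, our bound has the same order as the $O(m\log(n/m))$ equality test provided by [10].

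**Theorem 5** *Let an atom of length $n$ be given as a packed word over $\sigma$ symbols, where $2\le\sigma\le n$. Its greatest PIG can be computed, in packed form, in time $O(n/\log_\sigma n)$. This is optimal for deterministic algorithms whenever the symbols include a binary predicate symbol, two unary function symbols and a constant.*

*Proof.* In the output, the variable for a member of $M(\alpha)$ reuses the code of one of its leaves, so $\sigma$ codes suffice. If $\sigma>n^{1/8}$, Theorem 3 gives the bound.

Otherwise put $\tau=\lfloor\frac14\log_\sigma n\rfloor$ and cut $w$ into *chunks* of length $\tau$, the last possibly shorter. There are $O(n^{1/4})$ words of length at most $\tau$, and each occupies at most $\frac12\log_2 n$ bits. Thus tables indexed by such words have size $O(\tau\sqrt n)$.

Make each chunk that equals an earlier chunk a phrase, and divide the other chunks into single symbols. This parsing is found in time $O(n/\tau)$ and has

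$$z=O(n/\tau+\tau n^{1/4})=O(n/\tau)$$

phrases. After $O(n/\tau)$ preprocessing, every query takes constant time, as follows.

- For (Q1), store the answers at chunk borders and use tables inside chunks.
- For (Q2), store $H$ at the borders and build a linear-time range minimum structure [1] on the chunk minima. Tables handle partial chunks.
- For (Q3), apply (F4) to $w$ and its reverse, which is computed by table lookup.
- For (Q4), apply (F4) to the factor $[x-\ell+1,x+\ell-1]\cap[1,n]$, where $\ell$ is the length of the term.
- For (Q5), use an array indexed by symbols.

A structural operation takes time $O(\sigma+\log n)$. Here parents are found by binary search with range minima, and the array is updated by inspecting all first positions. By Lemma 4, $\nu=O(\sigma\log n)$, so all these operations take time $o(n/\tau)$. Proposition 3 therefore gives $M(\alpha)$ in time $O(n/\tau)$.

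For each chunk border, find the block crossing it, if any, as in Theorem 4. Removing these blocks leaves at most one factor of each chunk, and every other block lies inside one of these factors. We tabulate the result of the replacement for all words of length at most $\tau$, in time $O(\tau\sqrt n+n^{1/4}\sigma\tau^2)=o(n/\tau)$. The output is then assembled by $O(n/\tau)$ lookups and shifts.

For the lower bound, the greatest PIG of $p(f^r(a),f^r(a))$ is $p(X,X)$. Changing any one $f$ to the other unary symbol changes the answer. An algorithm must therefore inspect the code of every $f$, and one machine word meets only $O(\log_\sigma n)$ codes. □

The algorithms also apply to rules. Concatenate the atoms of a rule, regard their predicate symbols as constants, and put one new predicate symbol of the appropriate arity in front. A former predicate symbol lies in no compound term, so its replacement is independent of all other steps. We compute the greatest PIG of this atom and then restore those symbols.

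## 7 Conclusion

We have characterized PIGs by laminar substitutions, and have determined which analogies they capture and when they capture all analogous atoms. On a word RAM with integer symbols, the quadratic bound of [9] becomes linear in the number of machine words of a tree, a dag or a packed word. For straight-line programs, it becomes linear in the grammar size up to a factor of $\log n$. Whether that factor can be removed remains open.
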